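# Decidable and Undecidable Fragments of Linear Arithmetic with Predicates for Rational and Integer Powers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend linear real-integer arithmetic, with rational coefficients and real algebraic constants, by predicates "$t^n\in\mathbb Q$" and "$t^n\in\mathbb Z$" on linear terms $t$. We decide sentences with any number of variables and quantifiers, provided that the predicates $t^n\in\mathbb Z$ with $n\ge2$ mention only variables of an outermost existential block. Without this proviso, one universal quantifier gives undecidability. The restriction to powers also matters. For a rational polynomial $p$ of degree one to four, linear real-integer arithmetic with "$p(t)\in\mathbb Q$" is decidable if $p=a(x+b)^n+c$. Otherwise even its existential fragment is undecidable.

## 1 Introduction

There are two known ways to keep reasoning about reals and integers together decidable. Weispfenning [17] allows any number of variables and quantifiers, but only linear terms. Passmore [14] allows polynomial inequalities and the predicates $x^n\in\mathbb Q$ and $x^n\in\mathbb Z$, but only one variable.

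Many elementary statements about irrationality fit neither pattern. Take the fact that a square root and a cube root have a rational sum only when both are rational:

$$\forall x,y\,(x^2\in\mathbb Q\wedge y^3\in\mathbb Q\wedge x+y\in\mathbb Q\ \Rightarrow\ x\in\mathbb Q).$$

Here there are two variables, but they interact only through addition. This suggests a question. *Do the power predicates remain decidable in many variables, if the variables may be added and compared? If so, is this a special property of powers?*

We show that the rational power predicates give a decidable first-order theory. Integer power predicates can be added too, as long as they mention only outermost existential variables (Theorem 3). This contains the decidability results of both [14] and [17]. It also covers sentences such as

$$\forall x\,\exists y\,\big(x<y<x+1\wedge\forall z\,(z^2\in\mathbb Q\Rightarrow (y-z)^3\notin\mathbb Q)\big),$$

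$$\exists x,y\,\big(x\notin\mathbb Q\wedge x^2\in\mathbb Z\wedge y^2\in\mathbb Z\wedge(x+y)^2\in\mathbb Z\wedge 0<y<x<y+\tfrac75\big).$$

We then show that two small extensions are undecidable. The first lets one universal variable occur in a predicate $t^n\in\mathbb Z$, for any fixed $n\ge2$ (Theorem 5). The second replaces $t^3\in\mathbb Q$ by $t^3+t\in\mathbb Q$, after which even satisfiability of quantifier-free formulas is undecidable. The same happens for every cubic or quartic that is not a shifted power, and for a family of polynomials in each higher degree (Theorems 6 and 7).

## 2 Preliminaries

A *term* is an expression $\alpha+q_1x_1+\dots+q_kx_k$ with $q_i\in\mathbb Q$ and $\alpha\in\mathbb R_{alg}$, the field of real algebraic numbers. Variables range over $\mathbb R$.

- $\mathcal L$ has the atoms $t=0$, $t>0$ and $t\in\mathbb Z$.
- $\mathcal L_0$ is the part of $\mathcal L$ with only rational constants.
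- $\mathcal L_{\mathbb Q}$ extends $\mathcal L$ by the atoms $t^n\in\mathbb Q$, for $n\ge1$.
- $\mathcal L_{\mathbb{QZ}}$ extends $\mathcal L_{\mathbb Q}$ by the *integer power atoms* $t^n\in\mathbb Z$, for $n\ge2$.

By root isolation, a sign condition on a univariate polynomial is a Boolean combination of comparisons with algebraic constants. So $\mathcal L_{\mathbb{QZ}}$ includes the language of [14].

Given a formula, fix a common multiple $N\ge2$ of its exponents. Put

$$R=\{x\in\mathbb R: x^N\in\mathbb Q\},\qquad B=\{s^{1/N}: s\text{ a positive }N\text{th-power-free integer}\}.$$

We call the elements of $R$ *radicals*, and write $\langle S\rangle$ for the $\mathbb Q$-span of $S$. The next lemma is classical. The independence statement is due to Besicovitch [3].

**Lemma 1 (Radicals).** *Let $K\subset\mathbb R$ be a number field.*

1. *Each nonzero radical is uniquely $q\rho$ with $q\in\mathbb Q$ and $\rho\in B$. Let $d=\deg\rho$. Then $(q\rho)^n\in\mathbb Q$ iff $d\mid n$, and $(q\rho)^n\in\mathbb Z$ iff $d\mid n$ and $q\in\mathbb Z$.*
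2. *$B$ is linearly independent over $\mathbb Q$, and $K\cap\langle B\rangle=\langle B\cap K\rangle$.*
3. *$B\cap K$ is finite and can be computed from $K$.*

*Proof.* Let $r$ be a nonzero radical, and let $e\geq1$ be least with $r^e\in K$. A monic factor of $X^e-r^e$ over $K$ of degree $f$ has a real constant term of absolute value $|r|^f$. Thus $r^f\in K$, and the binomial is irreducible. (This is the argument of [14, Lemma 1].)

(1) Existence and uniqueness follow by factoring the $N$th power. The exponents $n$ with $\rho^n\in\mathbb Q$ form a group, which is $d\mathbb Z$ by the above. If $d\mid n$, then $(q\rho)^n\in\mathbb Z$ iff $q\rho$ is an algebraic integer, iff $q^N\rho^N\in\mathbb Z$. Since $\rho^N$ is $N$th-power-free, this means $q\in\mathbb Z$.

(2) Let $\tau_K$ send an algebraic number to the mean of its conjugates over $K$. This map is linear, fixes $K$, and kills every radical outside $K$. If $\sum q_i\rho_i=0$ with distinct $\rho_i\in B$, dividing by $\rho_j$ and applying $\tau_{\mathbb Q}$ gives $q_j=0$. If $a\in K\cap\langle B\rangle$, then $a=\tau_K(a)\in\langle B\cap K\rangle$.

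(3) If $s^{1/N}\in B\cap K$ and a prime $\ell$ divides $s$, then $0<v_\ell(s)/N<1$. So $\ell$ ramifies in $K$ and divides its discriminant. This leaves finitely many candidates, and membership in $K$ is decidable. ∎

For each divisor $d>1$ of $N$, the set $B$ has infinitely many elements of degree $d$, for instance $\ell^{1/d}$ with $\ell$ prime.

We use standard facts on polyhedra [16] and the following results.

- **Weispfenning, Miller [17, 13].** The structure $(\mathbb R,+,<,1)$ with rational scalings and the floor function is decidable and eliminates quantifiers.
- **Kronecker [5].** Let $G$ be a subgroup of a finite-dimensional real vector space. A vector $v$ lies in the closure of $G$ iff $\xi(v)\in\mathbb Z$ for every linear form $\xi$ with $\xi(G)\subseteq\mathbb Z$.
- **Dirichlet.** Given positive reals $\rho_1,\dots,\rho_m,\varepsilon$, there are arbitrarily large $t$ within $\varepsilon$ of each of the sets $\rho_j\mathbb Z$.
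- **Davis, Putnam, Robinson, Matiyasevich [12].** Solvability in positive integers of systems of equations $x=1$, $x+y=z$, $xy=z$ is undecidable.

## 3 Decision Procedure

By Lemma 1, the radicals form a union of independent lines $\mathbb Q\rho$. Rationality constraints see only the degree of a line. Since all lines are dense, lines of equal degree turn out to be interchangeable.

Integrality constraints see the discrete subgroup $\mathbb Z\rho$, and hence the size of $\rho$. For these we shall show that the size matters only when it is small.

### 3.1 Deciding rationality constraints

Let the signature $\Sigma$ consist of $+$, $<$, the rational scalings, the floor function, a constant for each real algebraic number, and a predicate $R_d$ for each $d\mid N$. We interpret $R_d$ as the set of nonzero radicals of degree $d$, and let $R$ abbreviate $\{0\}\cup\bigcup_d R_d$. Every $\mathcal L_{\mathbb Q}$ formula with exponents dividing $N$ translates into $\Sigma$.

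Let $T$ have the following axioms.

1. The theory of $(\mathbb R,+,<,1)$ with rational scalings and floor.
2. The $R_d$ are disjoint and omit $0$. The relation $x+y\in R$ is an equivalence relation on $R\setminus\{0\}$. Each class lies in a single $R_d$ and, together with $0$, forms a dense $\mathbb Q$-subspace. We call this subspace a *line of degree $d$*.
3. A nonempty sum of nonzero elements of distinct lines is nonzero.
4. There is exactly one line of degree 1, and it contains all values of floor. There are infinitely many lines of each other degree $d\mid N$.
5. All quantifier-free $\Sigma$-sentences true in $\mathbb R$. Also, for each $\alpha\in\mathbb R_{alg}\setminus\langle B\rangle$ and each $m$, the statement that $\alpha$ is not a sum of $m$ elements of $R$.

By Lemma 1, $T$ is recursively enumerable and holds in $\mathbb R$. In other models a line need not be one-dimensional.

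In any model, $\langle R\rangle$ is the direct sum of the lines, so its elements have well-defined *components*. Call a subspace $U$ *split* if it contains the components of every element of $U\cap\langle R\rangle$. Call it *closed* if it is split, contains the constants, and is closed under floor.

**Lemma 2 (Adjoining one element).** *Let $U$ be split and $b\notin U$.*

1. *If $b$ lies on a line $L$, then $U+\mathbb Qb$ is split. Its elements of $R$ outside $U$ are exactly the $a+qb$ with $q\ne0$ and $a\in U\cap L$.*
2. *If $b\notin U+\langle R\rangle$, then $U+\mathbb Qb$ is split and has no elements of $R$ outside $U$.*

*Proof.* (1) Suppose $a+qb\in\langle R\rangle$ with $a\in U$ and $q\neq0$. Then $a\in\langle R\rangle$, so its components lie in $U$. The components of $a+qb$ are the same, except that the $L$-component $a_L$ becomes $a_L+qb$. This is nonzero because $b\notin U$. Hence $a+qb\in R$ iff $a\in L$.

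(2) Here $(U+\mathbb Qb)\cap\langle R\rangle=U\cap\langle R\rangle$. ∎

**Lemma 3 (Back and forth).** *Let $M,M'$ be $\aleph_1$-saturated models of $T$. Let $f:U\to U'$ be a $\Sigma$-isomorphism between countable closed subspaces of $M$ and $M'$, and let $b\in M$. Then $f$ extends to such an isomorphism with $b$ in its domain.*

*Proof.* Assume $b\notin U$. We look for $b'\in M'$ such that $a+qb\mapsto f(a)+qb'$ is the required extension.

[Case 1: $b=\lfloor b\rfloor$.] For $q\in\mathbb Q$ we can write $qb=z+r$, with $z$ an integer of $M$ and $r$ an ordinary rational. So $\lfloor a+qb\rfloor=z+\lfloor a+r\rfloor$, and $U+\mathbb Qb$ is closed under floor. Quantifier elimination for axiom 1 and saturation give an integer $b'\notin U'$ for which the extension preserves order and floor. Both $b$ and $b'$ lie on lines of degree 1. By Lemma 2, the enlarged spaces are closed and the $R_d$ are preserved.

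In the other cases we first use Case 1 to put $\lfloor b\rfloor$ in $U$. This does not change $U+\langle R\rangle$, and we may assume that still $b\notin U$. Now $\lfloor a+qb\rfloor$ differs from $\lfloor a+q\lfloor b\rfloor\rfloor$ by an ordinary integer, so it lies in $U$. Suppose $b'$ realises the image under $f$ of the cut of $b$ over $U$. Then the extension preserves order, and therefore also floor. It remains to realise this cut in a way that lets us apply Lemma 2 on both sides.

[Case 2: $b$ lies on a line $L$.] If $L\cap U\ne0$, then $f(L\cap U)=L'\cap U'$ for a line $L'$ of the same degree. If $L\cap U=0$, then $L$ has degree greater than 1. Axiom 4 and saturation then give a line $L'$ of that degree with $L'\cap U'=0$. Either way, density and saturation let us realise the cut on $L'$.

[Case 3: $b\in U+\langle R\rangle$.] Apply Case 2 finitely many times.

[Case 4: $b\notin U+\langle R\rangle$.] We must realise the cut outside $U'+\langle R\rangle$. By saturation it suffices, given an open interval, elements $a_1,\dots,a_k\in U'$ and a number $m$, to find $b'$ in the interval such that no $b'-a_i$ is a sum of $m$ elements of $R$.

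Choose $m+1$ lines on which none of the $a_i$ belonging to $\langle R\rangle$ has a nonzero component. By density, the interval contains a sum $b'$ of one nonzero element from each of these lines. Then each $b'-a_i$ either lies outside $\langle R\rangle$ or has more than $m$ nonzero components. ∎

**Theorem 1 (Elimination over radicals).** *From a $\Sigma$-formula $\psi(u_1,\dots,u_k)$ one can compute a quantifier-free $\Sigma$-formula equivalent to it on $R^k$. In particular, the first-order $\mathcal L_{\mathbb Q}$-theory of $\mathbb R$ is decidable.*

*Proof.* In a model of $T$, the constants form a closed subspace, by axiom 5. The substructure generated by a tuple $\bar u\in R^k$ is spanned by the constants, the $u_i$ and countably many values of floor. By Lemma 2 it is closed.

Lemma 3 and its symmetric form show that isomorphisms between countable closed subspaces preserve all formulas. Hence, across models of $T$, the quantifier-free type of a tuple from $R$ determines its type. By compactness there is a quantifier-free $\theta$ with

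$$T\vdash\forall\bar u\in R^k\,(\psi\leftrightarrow\theta).$$

We find one by enumerating proofs. For $k=0$, Lemma 1 lets us evaluate $\theta$. ∎

### 3.2 Deciding integrality constraints

We now decide satisfiability of quantifier-free $\mathcal L_{\mathbb{QZ}}$ formulas.

The *kind* of a positive real records whether it is a radical. For a radical $q\rho$ it also records $\deg\rho$ and whether $q\in\mathbb Z$. By Lemma 1, the truth of an atom is determined by the sign of its term $t$ and the kind of $|t|$.

List all terms of the formula, including the variables. Split into cases on their signs and kinds, and name the nonzero absolute values $x_1,\dots,x_k$. We are left with finitely many systems

$$Ax=b,\qquad x_i>0\ \text{ and }\ x_i\text{ has a prescribed kind}\quad(1\le i\le k),\tag{S}$$

where $A$ is rational and $b$ is real algebraic.

Let $K$ be the field generated by the entries of $b$. Choose a basis $\rho_1,\dots,\rho_e$ of $K$ that consists of positive numbers and contains $B\cap K$. By Lemma 1, this basis together with $B\setminus K$ is linearly independent. A nonzero combination of these elements is a radical iff it is a rational multiple of a single element of $B$.

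#### Bounding the number of lines

**Lemma 4 (Few lines).** *If (S) is solvable, it has a solution whose coordinates lie in the span of $K$ and at most $2k$ elements of $B\setminus K$.*

*Proof.* Let $x$ be a solution, and let $U$ be the span of $K$ and the radical $x_i$. Among the other $x_i$, choose a basis $a_1,\dots,a_h$ of $(U+\langle x_1,\dots,x_k\rangle)/U$. Take $2h$ distinct elements $\beta_l,\beta_l'\in B\setminus U$.

Let $f$ be the $\mathbb Q$-linear map that fixes $U$ and sends $a_l$ to $q_l\beta_l+q_l'\beta_l'$, where $q_l,q_l'$ are nonzero rationals. We can make each $f(a_l)$ so close to $a_l$ that all $f(x_i)$ are positive. We have $Af(x)=b$. The coordinates in $U$ are unchanged. The others involve at least two of the new elements, so they remain non-radical. ∎

We therefore seek $x=\sum_{j=1}^m\rho_jq_j$, with $q_j\in\mathbb Q^k$ and $m\le e+2k$. Here $\rho_{e+1},\dots,\rho_m$ are *unknown* distinct elements of $B\setminus K$.

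A *pattern* specifies $m$, the degree $d_j>1$ of each unknown $\rho_j$, and the sign $\sigma_{ji}\in\{-1,0,1\}$ of each coordinate $q_{ji}$ of $q_j$. A pattern determines which $x_i$ are radicals, and their degrees. There are finitely many patterns. Fix one that agrees with (S) on these points.

Let $J_j$ be the set of $i$ for which $\sigma_{ji}\ne0$ and $x_i$ is required to be a radical $q\rho$ with $q\in\mathbb Z$. Define $J'_j$ in the same way with $q\notin\mathbb Z$. Both sets are empty if $\rho_j\notin B$. Write $b=\sum_j\rho_jb_j$ with $b_j$ rational, so that $b_j=0$ for $j>e$. Define

$$X_j=\{q\in\mathbb Q^k: Aq=b_j,\ \ q_i=0\text{ if }\sigma_{ji}=0,\ \ q_i\in\mathbb Z\ (i\in J_j),\ \ q_i\notin\mathbb Z\ (i\in J'_j)\},$$

$$\Pi=\Big\{(y_1,\dots,y_m)\in(\mathbb R^k)^m: Ay_j=\rho_jb_j,\ \ \operatorname{sign}y_{ji}=\sigma_{ji},\ \ \sum_j y_{ji}>0\text{ for all }i\Big\}.$$

Neither set depends on the unknown $\rho_j$. We must decide whether, for some choice of them,

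$$\Pi\cap(\rho_1X_1\times\dots\times\rho_mX_m)\ne\emptyset.\tag{1}$$

#### Bounding the radicands

Let $V_j=\{v\in\mathbb R^k: Av=0,\ v_i=0\text{ if }\sigma_{ji}=0\}$ and $V=\prod_jV_j$. If $\Pi$ is nonempty, it is open in a coset of $V$. The recession cone of its closure is

$$C=\Big\{w\in V:\ \sigma_{ji}w_{ji}\ge0\text{ for all }i,j,\ \ \sum_jw_{ji}\ge0\text{ for all }i\Big\},$$

and $\Pi+C\subseteq\Pi$. The cone $C$ is generated by finitely many integer vectors. Let $W$ be its real span.

For each $j$, consider the linear forms in the coordinates $y_{ji}$, $i\in J_j$, that vanish on $W$. These are exactly the forms in those coordinates that are bounded on $\Pi$. Let $F_j$ be an integer matrix whose rows are a basis of this space. It may have no rows.

The next lemma says that the arithmetic conditions $X_j$ and the inequalities $\Pi$ interact only through these forms.

**Lemma 5 (Relaxation).** *Fix any distinct $\rho_{e+1},\dots,\rho_m\in B\setminus K$. Then (1) holds iff there are $y\in\Pi$ and $q_j\in X_j$ such that $F_jy_j=\rho_jF_jq_j$ for all $j$.*

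*Proof.* $(\Rightarrow)$ Take $y_j=\rho_jq_j$.

$(\Leftarrow)$ Choose a prime $\ell$ dividing no denominator of any $q_j$, and put

$$\Lambda_j=\{v\in V_j\cap\mathbb Z[1/\ell]^k: v_i\in\mathbb Z\text{ for }i\in J_j\}.$$

A non-integer with denominator prime to $\ell$ is not in $\mathbb Z[1/\ell]$. Hence $q_j+\Lambda_j\subseteq X_j$. Let $G=W+\prod_j\rho_j\Lambda_j$ and $v=(y_j-\rho_jq_j)_j\in V$. We claim that $v$ lies in the closure of $G$.

Let $\xi$ be a linear form on $V$ with $\xi(G)\subseteq\mathbb Z$. Write $\xi(w)=\sum_j\rho_j^{-1}\eta_j(w_j)$, so that $\eta_j(\Lambda_j)\subseteq\mathbb Z$. In particular, $\eta_j$ is integral on $V_j\cap\mathbb Z^k$.

If $u\in V_j\cap\mathbb Z^k$ vanishes on $J_j$, then $\ell^{-s}u\in\Lambda_j$ for every $s$, so $\eta_j(u)=0$. Thus $\eta_j$ is the restriction to $V_j$ of a form in the $J_j$-coordinates. In particular, $\eta_j=0$ if $\rho_j\notin B$.

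Since $W$ is a real subspace, $\xi(W)=0$. So every integer vector $w\in W$ satisfies

$$\sum_{j:\ \rho_j\in B}\rho_j^{-1}\eta_j(w_j)=0,\qquad \eta_j(w_j)\in\mathbb Z.$$

The radicals $\rho_j^{-1}$ lie on distinct lines, so each $\eta_j(w_j)$ is zero. Such vectors $w$ span $W$. Hence $\eta_j$ is the restriction of a combination of the rows of $F_j$, and the hypothesis gives $\xi(v)=0$. Kronecker's theorem proves the claim.

Choose $\varepsilon>0$ such that $\Pi$ contains the $2\varepsilon$-ball about $y$ in $y+V$. By the claim, there are $w\in W$ and $g\in\prod_j\rho_j(q_j+\Lambda_j)$ with $\|g-y-w\|<\varepsilon$.

Let $r$ be the sum of the integer generators of $C$. Then $w+tr\in C$ for all large $t$. By Dirichlet's theorem we can choose such a $t$, and integers $a_j$, with $\|(a_j\rho_jr_j)_j-tr\|<\varepsilon$. Put $g'=g+(a_j\rho_jr_j)_j$.

Since $r_j\in\Lambda_j$, we have $g'\in\prod_j\rho_jX_j$. Also, $g'-(w+tr)$ lies in $y+V$ within $2\varepsilon$ of $y$. So $g'\in\Pi+C\subseteq\Pi$. ∎

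**Theorem 2 (Quantifier-free case).** *Satisfiability of quantifier-free $\mathcal L_{\mathbb{QZ}}$ formulas over $\mathbb R$ is decidable.*

*Proof.* Fix a system (S) and a pattern with $\Pi\ne\emptyset$. The closure of $\Pi$ contains no line, so it is the sum of $C$ and the convex hull of its vertices. From the vertices we compute a bound $H$ on the absolute values of all entries of all $F_jy_j$, for $y\in\Pi$.

Enumerate the tuples of integer vectors $z_1,\dots,z_m$ with entries bounded by $H$. For those $j>e$ with $z_j\ne0$, enumerate the choices of distinct $\rho_j\in B\setminus K$ of degree $d_j$ with $\rho_j\le H$. There are finitely many choices in all. Accept if one of them passes both of these tests:

- **(a)** For each $j$, some $q_j\in X_j$ has $F_jq_j=z_j$.
- **(b)** Some $y\in\Pi$ has $F_jy_j=\rho_jz_j$ for all $j$. When $z_j=0$, this does not involve $\rho_j$.

Test (a) is a rational mixed-integer linear system. It has a rational solution iff it has a real one, so it is decidable. Test (b) is a linear system over $\mathbb R_{alg}$.

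Suppose (1) holds, with witness $(\rho_jq_j)_j$. Then $z_j=F_jq_j$ is an integer vector, and the entries of $\rho_jz_j$ are bounded by $H$. If $z_j\ne0$, then $\rho_j\in B$, so $\rho_j\ge1$. Both $z_j$ and $\rho_j$ are then bounded by $H$, and we accept.

Conversely, suppose we accept. Give the remaining $\rho_j$ any new distinct values in $B\setminus K$ of the right degrees. Lemma 5 yields (1). ∎

### 3.3 Combining the two procedures

**Theorem 3 (Main decidability theorem).** *Truth over $\mathbb R$ is decidable for $\mathcal L_{\mathbb{QZ}}$ sentences $\exists\bar x\,\psi(\bar x)$ in which no variable bound inside $\psi$ occurs in an integer power atom. The quantifiers of $\psi$ are otherwise unrestricted.*

*Proof.* Let $t_1(\bar x),\dots,t_k(\bar x)$ be the terms of the integer power atoms. Split into cases on the set $I$ of indices for which $t_i$ is a radical, and on the truth values of these atoms. The atoms with $i\notin I$ must be false. Let $\psi^*$ be the result of replacing the atoms by their truth values. Each case has the form

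$$\exists(u_i)_{i\in I}\in R^I\ \Big[\Gamma(\bar u)\ \wedge\ \exists\bar x\,\Big(\bigwedge_{i\in I}u_i=t_i\ \wedge\bigwedge_{i\notin I}t_i^N\notin\mathbb Q\ \wedge\ \psi^*\Big)\Big],$$

where $\Gamma$ is a conjunction of integer power literals.

The second conjunct is in $\mathcal L_{\mathbb Q}$. Theorem 1 replaces it by a quantifier-free $\Sigma$-formula. Rewrite each $R_d$ using Lemma 1. Replace each $\lfloor t\rfloor$ by a new existential variable $z$ with $z\in\mathbb Z$ and $z\le t<z+1$. Theorem 2 now applies. ∎

### 3.4 Complexity of the quantifier-free case

Fix $N\geq2$, and write numbers in binary. Let $\mathrm{SAT}_N$ be the problem of Theorem 2 for formulas with rational constants and exponents dividing $N$. Let $\mathrm{SUM}_N$ ask whether $\sum c_is_i^{1/N}>0$, given integers $c_i$ and positive integers $s_i$. For $N=2$ this is the sum-of-square-roots problem, whose membership in NP was raised in [9].

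**Theorem 4 (Complexity).** *$\mathrm{SAT}_N$ is NP-hard, is $\mathrm{SUM}_N$-hard, and lies in $\mathrm{NP}^{\mathrm{SUM}_N}$. It is NP-complete iff $\mathrm{SUM}_N\in\mathrm{NP}$.*

*Proof.* NP-hardness is inherited from propositional logic. The number $s^{1/N}$ is defined by $x^N\in\mathbb Z$ together with a rational interval computable in polynomial time. This gives a many-one reduction from $\mathrm{SUM}_N$.

For the upper bound, follow Theorem 2 with $K=\mathbb Q$. Guess the system and the pattern. Compute $W$ by linear programming and the $F_j$ by Gaussian elimination. Vertices have polynomial bit size, so $\log H$ is polynomially bounded. We may therefore guess the $z_j$, and the required integers $\rho_j^N$ with their prime factorisations.

For test (a), write its equations as $Eq=c$ with $E,c$ integral. Write $q=z+f$ with $z$ integral and $f\in[0,1)^k$. Then $Ef$ is an integer vector of polynomial bit size. Once it is guessed, the test separates into integer linear equations for $z$ and rational linear constraints on $f$. Both are solvable in polynomial time.

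For test (b), replace each strict inequality $\lambda(y)>0$ by $\lambda(y)\ge\delta$, and add $0\le\delta\le1$. The resulting polyhedron has a rational matrix and contains no line. The test succeeds iff it has a vertex with $\delta>0$. Guess the constraints defining that vertex. Its coordinates are rational combinations of the $\rho_j$ of polynomial size, so the oracle can check all the constraints.

Finally, $\sum c_is_i^{1/N}=0$ can be tested in polynomial time. Group the summands by whether $s_i/s_j$ is a rational $N$th power, and apply Lemma 1. So if $\mathrm{SUM}_N$ is in NP it is also in coNP, and the oracle can be removed. The converse follows from the reduction above. ∎

## 4 Undecidable Extensions

All our negative results recover multiplication from the curvature of a single function.

**Lemma 6 (Curvature).** *Let $g$ be a positive semialgebraic function on a half-line, with $g(x)\to0$ as $x\to+\infty$. Consider any extension of $\mathcal L_0$ by predicates on $\mathbb R$.*

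1. *Suppose a formula $\forall z\,\theta(m,y,z)$, with $\theta$ quantifier-free, defines $y=g(m)$ for large integers $m$. Then truth of $\exists^*\forall$ sentences is undecidable.*
2. *Suppose an existential formula defines a set $X\subseteq\mathbb R^2$ which, for large first coordinate, is a dense subset of the graph of $g$. Then truth of existential sentences is undecidable.*

*Proof.* At infinity, $g$ has a convergent Puiseux expansion with leading term $\gamma x^{-\kappa}$, where $\gamma,\kappa>0$. Fix an integer $m_0$ such that, from $m_0-1$ onwards, the hypothesis applies, $g$ is strictly decreasing, and $g''$ is positive and decreasing. Put

$$\Delta(m;a,b)=g(m+a+b)-g(m+a)-g(m+b)+g(m)=\int_0^a\!\!\int_0^b g''(m+s+t)\,dt\,ds.$$

For positive integers $a,b,c,d$, we claim that

$$ab>cd\iff\exists m\in\mathbb Z\ \big(m\ge m_0\ \wedge\ \Delta(m+c+d;a,b)>\Delta(m;c,d)\big).\tag{2}$$

The first $\Delta$ is at most $ab\,g''(m+c+d)$, and the second is at least $cd\,g''(m+c+d)$. This proves $(\Leftarrow)$. Their ratio tends to $ab/cd$ as $m\to\infty$, which proves $(\Rightarrow)$.

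Now $ab=c$ iff $a\cdot2b>(2c-1)\cdot1$ and $(c+1)\cdot1>ab$. So (2) reduces Hilbert's Tenth Problem to systems consisting of $\mathcal L_0$ constraints and strict linear inequalities among values of $g$ at integers $m\ge m_0$.

In case (1), name each value of $g$ by a variable. The defining formulas occur as conjuncts, so they can share one universal quantifier.

In case (2), continuity, monotonicity and density give

$$g(m)>v\iff\exists(x,y)\in X\ (x>m\wedge y>v),$$
$$g(m)<v\iff\exists(x,y)\in X\ (m-1<x<m\wedge y<v).$$

For nonzero $c_i$, we have $\sum c_ig(m_i)>0$ iff there are $v_i$ with $c_ig(m_i)>c_iv_i$ and $\sum c_iv_i>0$. So the whole system is existential. ∎

### 4.1 Integer powers under a universal quantifier

**Theorem 5 (One universal quantifier).** *For each $n\ge2$, truth of $\exists^*\forall$ sentences in $\mathcal L_0$ extended by the single predicate $t^n\in\mathbb Z$ is undecidable.*

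*Proof.* Let $g(x)=(x^n+1)^{1/n}-x$. For a positive integer $m$, we have $y=g(m)$ iff

$$y>0\ \wedge\ (m+y)^n\in\mathbb Z\ \wedge\ \forall z\,(m<z<m+y\Rightarrow z^n\notin\mathbb Z).$$

Apply Lemma 6(1). ∎

### 4.2 Polynomials other than powers

For nonconstant $p\in\mathbb Q[x]$, let $\mathcal L_p$ be $\mathcal L_0$ extended by the single predicate $p(t)\in\mathbb Q$. No power predicates are included.

We shall repeatedly use interpolation: a real polynomial of degree at most $n$ that takes rational values at $n+1$ rational points has rational coefficients. In particular, for $n=\deg p$ and real $x$,

$$p(x),p(2x),\dots,p(nx)\in\mathbb Q\iff p(xS)\in\mathbb Q[S].\tag{3}$$

The Dickson polynomials $D_m(x,a)=x^m-max^{m-2}+\cdots$ are defined by

$$D_m(u+a/u,\,a)=u^m+(a/u)^m.$$

At $a=0$ they are the powers $x^m$, for which Theorem 1 gives decidability. For $m\ge3$, no other rational value of $a$ does.

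**Theorem 6 (Dickson polynomials).** *Let $p(x)=f(D_m(x,a))$, where $m\ge3$, $a\in\mathbb Q\setminus\{0\}$, and $f\in\mathbb Q[x]$ is nonconstant. Then the existential $\mathcal L_p$-theory of $\mathbb R$ is undecidable.*

*Proof.* We may take $f$ monic. Let $n=\deg p$. Since $m\ge3$, we have $p=x^n-nax^{n-2}+\cdots$. Let $X$ be the set defined by

$$x>0\ \wedge\ \bigwedge_{j=1}^{2n+1}p(jx+y/j)\in\mathbb Q\ \wedge\ \bigvee_{j=1}^{n}p(jx)\notin\mathbb Q.\tag{4}$$

We show that $X$ is a dense subset of the graph of $a/x$ over $x>0$.

Let $(x,y)\in X$. By interpolation, the Laurent polynomial $p(xT+y/T)$ has rational coefficients. Its coefficients at $T^n$, $T^{-n}$ and $T^{n-2}$ give

$$x^n\in\mathbb Q,\qquad y^n\in\mathbb Q,\qquad x^{n-1}y-ax^{n-2}\in\mathbb Q.$$

Suppose $xy\ne a$. Then the radicals $x^{n-1}y$ and $ax^{n-2}$ differ by a nonzero rational. By Lemma 1 with $N=n$, both are rational. Hence $q=y/x=x^{n-1}y/x^n$ is rational.

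It follows that $p(xS)$ is rational at the infinitely many rational points $S=T+q/T$, where $T\in\mathbb Q\setminus\{0\}$. So $p(xS)\in\mathbb Q[S]$, which by (3) contradicts the last clause of (4). Thus $xy=a$.

Conversely, let $x$ be a positive rational multiple of $2^{1/m}$, and let $y=a/x$. Then

$$p(jx+y/j)=f\big((jx)^m+(a/(jx))^m\big)\in\mathbb Q.$$

Since $m\mid n$ and $m\ge3$, the coefficient $-nax^{n-2}$ of $p(xS)$ is irrational. By (3), $(x,y)\in X$. These points are dense in the graph.

After changing the sign of $y$ if $a<0$, Lemma 6(2) applies with $g(x)=|a|/x$. ∎

For the remaining quartics we define a different curve, whose points are pairs of conjugate quadratic irrationals.

**Lemma 7 (Quartics with a linear term).** *Let $p=x^4+bx^2+cx\in\mathbb Q[x]$ with $c\ne0$. Then the existential $\mathcal L_p$-theory of $\mathbb R$ is undecidable.*

*Proof.* Replacing $x$ by $-x$ if necessary, assume $c<0$. Since $c\ne0$, (3) gives a quantifier-free definition of $\mathbb Q$.

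For $|x|$ large there is exactly one real $\phi(x)\ne x$ with $p(\phi(x))=p(x)$. The map $\phi$ is a decreasing semialgebraic involution exchanging neighbourhoods of $+\infty$ and $-\infty$. The identity

$$p(x)-p(y)=(x-y)\big((x+y)(x^2+y^2+b)+c\big)$$

shows that

$$g(x):=x+\phi(x)=\frac{-c}{x^2+\phi(x)^2+b}.\tag{5}$$

So $g$ is positive for large $x$ and tends to $0$. For a large integer $x_0$, let $X$ be the set of pairs $(x,s)$ such that

$$x>x_0,\quad 0<s<1,\quad s\in\mathbb Q,\quad x\notin\mathbb Q,\quad p(x)\in\mathbb Q,\quad p(s-x)\in\mathbb Q.$$

By Lemma 6(2), it suffices to show that $X$ is a dense subset of the graph of $g$ over $x>x_0$.

Let $(x,s)\in X$ and $y=s-x$. Then $x$ is a root of the rational polynomials

$$P_1(Z)=p(Z)-p(x),\qquad P_2(Z)=p(s-Z)-p(y).$$

It is therefore a root of $P_1-P_2=4sZ^3-6s^2Z^2+\cdots$, and has degree 2 or 3.

If $x$ has degree 3, its conjugates sum to $3s/2$. The roots of $P_1$ sum to zero, so the fourth root is $-3s/2$. Then $p(x)=p(-3s/2)$, which is impossible for large $x_0$ because $0<s<1$.

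So $x$ has degree 2, and its other conjugate $x'$ is real. From $P_1(x')=0$ we get $x'=\phi(x)$. From $P_2(x')=0$ and $s-x'\ne y$ we get $s-x'=\phi(y)$. Hence

$$y-\phi(y)=x'-x=x'-\phi(x').$$

Both $y$ and $x'$ lie near $-\infty$, where $z-\phi(z)$ is strictly increasing. Thus $y=x'$ and $s=g(x)$.

For density, note that $g$ maps $(x_0,\infty)$ homeomorphically onto an interval $(0,\varepsilon)$ with $\varepsilon<1$. Fix an odd prime $\ell$ with $v_\ell(c)=0$ and $v_\ell(b)\ge0$. The rationals $s\in(0,\varepsilon)$ with $v_\ell(s)=1$ are dense in that interval. For such an $s$, put $x=g^{-1}(s)$ and $y=s-x=\phi(x)$. By (5),

$$(x-y)^2=-2c/s-2b-s^2.$$

This rational has $\ell$-adic valuation $-1$, so it is not a square. Hence $x$ and $y$ are conjugate quadratic irrationals. The number $p(x)=p(y)$ is fixed by conjugation, so it is rational. Thus $(x,s)\in X$. ∎

**Theorem 7 (Dichotomy up to degree four).** *Let $p\in\mathbb Q[x]$ have degree $n$ with $1\le n\le4$. If $p=a(x+b)^n+c$ for some $a,b,c\in\mathbb Q$, then the first-order $\mathcal L_p$-theory of $\mathbb R$ is decidable. Otherwise its existential fragment is undecidable.*

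*Proof.* Rational affine changes of the argument or the value of $p$ do not affect either claim. So we may assume that $p$ is one of

$$x,\qquad x^2,\qquad x^3+cx,\qquad x^4+bx^2+cx.$$

Pure powers are covered by Theorem 1. Theorem 6 covers $x^3+cx=D_3(x,-c/3)$ for $c\ne0$, and $x^4+bx^2=D_4(x,-b/4)-b^2/8$ for $b\ne0$. Lemma 7 covers the rest. ∎

## 5 Examples

The procedure has not been implemented. These examples are worked by hand.

### 5.1 Example 1

For rational $c>0$, consider

$$\exists x,y\,\big(x\notin\mathbb Q\wedge x^2\in\mathbb Z\wedge y^2\in\mathbb Z\wedge(x+y)^2\in\mathbb Z\wedge0<y<x<y+c\big).$$

Since $x+y$ is a radical, $x$ and $y$ lie on one line $\mathbb Q\rho$, with $\rho\ne1$. The form $x-y$ is bounded, so we need an integer $z$ with $0<\rho z<c$. The sentence is therefore true iff $c>\sqrt2$. A witness is $x=2\sqrt2$, $y=\sqrt2$.

Now delete the constraint $(x+y)^2\in\mathbb Z$. We may put $x$ and $y$ on different lines. No nonzero form in $x$ alone, or in $y$ alone, is then bounded. By Lemma 5, the sentence becomes true for every $c>0$, and any two distinct irrational lines supply witnesses.

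### 5.2 Example 2

Consider

$$\exists x\,\big(x^4\in\mathbb Z\wedge1<x<\tfrac75\wedge\forall y\,(y^2\in\mathbb Q\wedge(x+y)^4\in\mathbb Q\Rightarrow y=0)\big).$$

Take $N=4$. For radical $x$, the universal subformula is equivalent to $x^2\notin\mathbb Q$. The bounds leave the candidates $2^{1/4}$ and $3^{1/4}$, and both are witnesses.

### 5.3 Example 3

Let $p=x^3+x=D_3(x,-1/3)$. Then (4) reads

$$x>0\ \wedge\ \bigwedge_{j=1}^{7}p(jx+y/j)\in\mathbb Q\ \wedge\ \bigvee_{j=1}^{3}p(jx)\notin\mathbb Q.$$

This formula applies a single unary predicate to ten linear terms. It forces $xy=-1/3$, and it has a solution for every positive rational multiple $x$ of $\sqrt[3]2$.

## 6 Discussion and Related Work

The following results are closest to ours.

- Passmore [14] and Weispfenning [17] proved the two decidability theorems that Theorem 3 extends. Passmore notes that his method relies on the predicates being powers. Theorem 7 shows that in the linear multivariate setting, up to degree four, no method can avoid this restriction. It says nothing against an extension of his univariate theorem.
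- Dolich and Goodrick [6] study $(\mathbb R,+,<,\mathbb Z,\mathbb Q)$, which is the exponent-one part of our language. Block Gorman, Hieronymi and Kaplan [4] determine the subfields $K$ for which the ordered $K$-vector space $\mathbb R$ with a predicate for $\mathbb Q$ is decidable.
- The back-and-forth method of Section 3.1 comes from work on dense pairs [8] and dense independent sets [2, 7]. Our predicate is a union of infinitely many independent dense subspaces, one of which contains $\mathbb Z$.
- Khachiyan and Porkolab [11] use Kronecker's theorem to find integer points in convex semialgebraic sets. Their result handles linear constraints on variables ranging over *given* groups $\mathbb Z\rho$. In Theorem 2 the radicands are unknown and unbounded, and Lemma 5 is what removes that difficulty.
- Hieronymi and Tychonievich [10] show that $(\mathbb R,<,+,\alpha\mathbb N,\beta\mathbb N,\gamma\mathbb N)$ defines multiplication when $\alpha,\beta,\gamma$ are linearly independent over $\mathbb Q$. Undecidability of the *full* theory with $t^n\in\mathbb Z$ follows from their result. Theorem 5 adds that one universal quantifier suffices.
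- Recovering multiplication from differences of a nonlinear sequence goes back to Putnam's treatment of the squares [15]. Lemma 6 is a version that needs only strict inequalities.
- Bacik et al. [1] decide single-variable Presburger arithmetic with predicates for perfect powers. Their predicates are images of $\mathbb Z$ under power maps, whereas ours are preimages.

We have not classified the polynomials of degree five or more. In those degrees we settle only the shifted powers and the polynomials of Theorem 6, up to affine changes. We do not claim that the dichotomy persists. We also give no complexity bound for Theorem 1, whose algorithm searches for proofs.

## 7 Conclusion

Rational power predicates can be added to linear real-integer arithmetic without losing decidability. Integer power predicates can be added on outermost existential variables, but not under even one further universal quantifier. Among polynomials of degree at most four, the shifted powers are the only ones whose rationality predicate gives a decidable theory.
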